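# Covertly Changing the Gain of a Linear System: A Sharp Threshold at $\sqrt n$ Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice acts on a Gaussian AR(1) system for $n$ steps, while Willie, who sees the output without noise, tests whether she is acting. Amihood and Cohen showed that with real-valued measurements she can covertly change the gain of a stable system by $O(1/n)$. They left open the trade-off between information, control and covertness.

We find the largest covert change of gain, with its exact leading constant, for every budget of $k_n$ feedback bits. Alice may use secret randomness, and her output law must approach that of an AR(1) system with the new gain and some noise variance. The largest change has order $1/\sqrt n$, and there are exactly two regimes. If $k_n/\sqrt n\to\infty$, sparse one-bit samples do as well as real-valued measurements. Otherwise the feedback is worthless: an open-loop controller is optimal, and the constant is strictly smaller. We also determine, up to constant factors, how accurately $k$ bits can produce such a change with the noise variance left intact. Finally, we give the exact asymptotics of Willie's error when Alice keeps a moment of an unstable system, or the second moment of a unit-root system, below a given bound.

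## I. Introduction

A feedback controller measures a system and acts on it. Both steps are costly for a controller that must remain hidden. Its actions leave statistical evidence in the output, and its measurements may have to reach the actuator over a very limited link. The owner of a system may therefore ask whether restricting that link protects against covert manipulation, and how severe the restriction has to be.

Amihood and Cohen [1], [2] introduced this problem for first-order autoregressive, or AR(1), systems. They proved that an unstable system cannot be stabilized covertly [1, Thm. 1], whereas the gain $a$ of a stable Gaussian system can be covertly moved to a nearby value $b$ [1, Thm. 2]. The second theorem uses real-valued measurements. It requires $0<|a|<|b|<1$, equal signs, and a window $n<2b/(b-a)$, so it covers only changes with $|b-a|<2/n$. They also showed that one particular one-bit controller is detectable under bounded noise. This suggested a three-way trade-off between information, control and covertness.

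We determine this trade-off for the gain-changing problem. At first order it consists of a single jump, which occurs far below one bit per sample.

### A. Main Contribution

Throughout, the system is scalar, the noise is Gaussian, and Willie sees the output through a clean channel. Alice knows the horizon $n$, and her sensor and actuator share secret randomness.

Our main result, Theorem 1, identifies all changes $b=a+h/\sqrt n$ that Alice can make $\varepsilon$-covertly with $k_n$ bits in total. Let $\Phi$ be the standard normal distribution function, and put
$$h_\varepsilon=2\sqrt{1-a^2}\;\Phi^{-1}\!\Big(\frac{1+\varepsilon}{2}\Big).\tag{1}$$
If $k_n/\sqrt n\to\infty$, the possible values are $|h|\le h_\varepsilon$. For every other budget, including zero, they are
$$-h_\varepsilon\sqrt{\frac{1-a}{3+a}}\;\le\; h\;\le\; h_\varepsilon\sqrt{\frac{1+a}{3-a}}.\tag{2}$$
In the second regime Alice must also raise the apparent noise variance slightly. The converse covers all controllers, including nonlinear and randomized ones with memory.

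Theorem 2 shows that if the noise variance must stay intact, the best total variation error with $k$ bits has order $\min\{1,\,n^{-1/2}(4^{k/n}-1)^{-1}\}$. Theorem 3 makes the Gaussian case of [1, Thm. 1] asymptotically exact and extends it to $|a|=1$.

### B. Related Work

*1) Covert Communication:* The covertness criterion used here and the square-root law go back to Bash, Goeckel and Towsley [3]. Exact constants were found in [4], [5]. In those works, $\sqrt n$ is the order of the number of bits that can be hidden. Here it is the order that the number of measured bits must exceed for feedback to be useful.

*2) Control:* The closest recent work is by Santi, Chen and Gündüz [6], following [7]. They prove a square-root law, up to constants, for the reward of a covert actuator in a finite Markov decision process under a divergence constraint. Their actuator sees the state exactly. They also use an initial coin toss to exploit a total variation criterion, a device that appears in our proof of Theorem 3. Stealthy attacks on linear systems under a divergence-rate constraint are studied in [8], and through power spectra in [9].

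For an unrestricted controller, the scale $1/\sqrt n$ and the constant (1) follow readily from classical local asymptotic normality [10]. Our contribution in Theorem 1 is the dependence on information.

Control with few bits, without covertness, is treated in [11]–[13]. The converses of [12], [13] use directed information, which cannot establish our threshold (see Section III). Unbiased quantization with shared random thresholds is a known technique [14], [15], as is dithering inside a control loop [13]. Our quantizer belongs to this family. Claim 3 is a variant of the selection-bias bound of Russo and Zou [16].

## II. Problem Formulation

The system is
$$X_t=aX_{t-1}+Z_t+U_t,\qquad 1\le t\le n,\tag{3}$$
where the $Z_t$ are i.i.d. $\mathcal N(0,1)$. Relative to [1], we have normalized the noise and reversed the sign of the control $U_t$. For $|a|<1$ the system starts in steady state: $X_0\sim\mathcal N(0,1/(1-a^2))$, independently of the noise. For $|a|\ge1$ we take $X_0=0$.

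Alice holds a random variable $W$, independent of $X_0$ and the noise. An *unrestricted* controller makes $U_t$ a measurable function of $(W,X_0,\dots,X_{t-1})$.

**Definition 1.** In a *$k$-bit controller*, a sensor sends integers $M_t=f_t(W,X_0,\dots,X_{t-1})$, an actuator applies $U_t=g_t(W,M_1,\dots,M_t)$, and $M=(M_1,\dots,M_n)$ satisfies $H(M\mid W)\le k$ bits.

This includes fixed-rate, variable-rate and event-triggered schemes. We do not restrict the size of $W$.

Willie knows the controller but not $W$. He observes $(X_0,\dots,X_n)$, whose law we call $Q$. Let $P_{b,\sigma}$ be the law of the process with the same $X_0$ and with $X_t=bX_{t-1}+\sigma Z_t$. Willie tests $P=P_{a,1}$ against $Q$, with false alarm probability $\alpha$ and miss probability $\beta$. As in [1], Alice is *$\varepsilon$-covert* if every test has $\alpha+\beta\ge1-\varepsilon$. Equivalently, the total variation distance satisfies $\mathrm{TV}(Q,P)\le\varepsilon$.

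The controller of [1, Thm. 2] produces an AR(1) process exactly. We ask a quantized controller to do so asymptotically.

**Definition 2.** A value $h\in[-\infty,\infty]$ is *achievable* for $\varepsilon$ and $(k_n)$ if there are gains $b_n$ with $\sqrt n(b_n-a)\to h$, numbers $\sigma_n>0$, and $k_n$-bit controllers such that
$$\mathrm{TV}(Q,P_{b_n,\sigma_n})\to0,\qquad \limsup_{n\to\infty}\mathrm{TV}(Q,P)\le\varepsilon .$$

### A. Preliminaries

The smallest value of $\alpha+\beta$ is $1-\mathrm{TV}(Q,P)$, which is the total mass of the minimum $P\wedge Q$ of the two measures. We use Pinsker's inequality $\mathrm{TV}\le\sqrt{D/2}$ and the bound $D\le\chi^2$, where $D$ is relative entropy in nats.

Write $Y_t=X_t-aX_{t-1}$, so that $Y=Z+U$ as vectors in $\mathbb R^n$. Write $X^-=(X_0,\dots,X_{n-1})$ and $\mathcal F_t=\sigma(W,X_0,Z_1,\dots,Z_t)$. Both $M_t$ and $U_t$ are $\mathcal F_{t-1}$-measurable. The symbols $O_p$ and $o_p$ denote orders in probability.

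**Lemma 1.** Let $\xi_t$ be $\mathcal F_t$-measurable with conditional mean zero given $\mathcal F_{t-1}$, and let $B=\sum_t\mathbb E[\xi_t^2\mid\mathcal F_{t-1}]$. Then
$$\Pr\Big\{\Big|\sum_t\xi_t\Big|\ge r,\ B\le s\Big\}\le s/r^2.$$

This is Chebyshev's inequality for the sum stopped just before its accumulated conditional variance exceeds $s$.

Next, let $\psi(y)=\sqrt e\cos y-1+(y^2-1)/2$. For $Z_1\sim\mathcal N(0,1)$,
$$\mathbb E\,\psi(Z_1+u)=\kappa(u):=\cos u-1+u^2/2\ \ge 0.\tag{4}$$
For $y\in\mathbb R^n$ and $j\ge1$, define
$$T_0(y)=\frac{\sum_t(y_t^2-1)}{\sqrt n},\qquad T_j(y)=\frac{\sum_{t>j}y_ty_{t-j}}{\sqrt n},\qquad T_\psi(y)=\frac{\sum_t\psi(y_t)}{\sqrt n}.$$
The following lemma collects standard consequences of local asymptotic normality.

**Lemma 2.** Let $|a|<1$, $h_n=\sqrt n(b_n-a)$ and $v_n=\sqrt n(\sigma_n^2-1)$.

1. If $\limsup\mathrm{TV}(P_{b_n,\sigma_n},P)<1$, then $(h_n,v_n)$ is bounded.
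2. If $(h_n,v_n)\to(h,v)\in\mathbb R^2$, then $\mathrm{TV}(P_{b_n,\sigma_n},P)\to2\Phi(d/2)-1$, where $d\ge0$ and
$$d^2=\frac{h^2}{1-a^2}+\frac{v^2}{2}.$$
3. Under $P$, any finite collection of the statistics $T_0(Y),T_j(Y),T_\psi(Y)$ has a centered normal limit. Under the laws in part 2 it has the same limit, shifted by $v$, $ha^{j-1}$ and $0$, respectively (with $0^0=1$).

## III. Main Results

We first state the threshold theorem, then a quantitative version, and finally the result for systems that are not stable. The proofs are in Section IV.

**Theorem 1.** Let $|a|<1$ and $0<\varepsilon<1$, and let $k_n\ge0$ be any sequence.

1. If $k_n/\sqrt n\to\infty$, the set of achievable $h$ is $[-h_\varepsilon,h_\varepsilon]$. Every point is attained with $\sigma_n=1$ by a controller that takes at most $k_n$ samples and compares each with a single threshold. Unrestricted controllers achieve nothing more.
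2. Otherwise, the set of achievable $h$ is the interval (2). Every point is attained by a $0$-bit controller. If $\sigma_n=1$ is required, only $h=0$ is achievable.

For example, take $a=0$. With $\sqrt n\log\log n$ one-bit samples, Alice achieves the full change. With $C\sqrt n$ bits she achieves exactly $1/\sqrt3$ of it, however large the constant $C$ is.

The loss has a simple source. Without measurements, Alice can still add colored noise, but this only raises the output spectrum. To obtain the spectral shape of gain $a+h/\sqrt n$, she must raise the apparent noise variance by about $v^*(h)/\sqrt n$, where
$$v^*(h)=\max\Big\{\frac{2h}{1+a},\,-\frac{2h}{1-a}\Big\}.\tag{5}$$
This increase gives Willie additional evidence. The main step of the proof, Claim 6, shows that $O(\sqrt n)$ bits cannot reduce $v^*(h)$ at all.

That step would be false with directed information in place of entropy. For any $v>0$, take $U_t=hX_{t-1}/\sqrt n+N_t$, with independent $N_t\sim\mathcal N(0,v/\sqrt n)$. This gives the desired gain with variance $1+v/\sqrt n$. Yet the directed information from states to actions is at most
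$$\sum_t\tfrac12\ln\Big(1+\frac{h^2\,\mathbb E X_{t-1}^2}{v\sqrt n}\Big)=O(\sqrt n).$$
Our converse therefore uses both the discreteness of the messages and their causality.

### A. Accuracy under an information constraint

Fix $h\ne0$ and let $b=a+h/\sqrt n$. Let $\eta(n,k)$ be the infimum of $\mathrm{TV}(Q,P_{b,1})$ over $k$-bit controllers. Put
$$\rho(n,k)=\min\Big\{1,\ \frac{1}{\sqrt n\,(4^{k/n}-1)}\Big\},\qquad \rho(n,0)=1.$$

**Theorem 2.** Let $|a|<1$ and $h\neq0$. There are positive constants $C_1,C_2,n_0$, depending only on $a$ and $h$, such that for all $n\ge n_0$ and all $k\ge0$,
$$C_1\,\rho(n,k)\le\eta(n,k)\le C_2\,\rho(n,k).$$
Moreover, $k_n$-bit controllers without randomness ($W$ constant) can satisfy $\mathrm{TV}(Q,P_{b,1})\to0$ only if $k_n/n\to\infty$.

Thus the error has order $\sqrt n/k$ for $\sqrt n\le k\le n$, and it decays exponentially in the rate beyond that. The last statement shows that randomness is essential: without it, no finite number of bits per sample suffices.

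### B. Systems that are not stable

Let $|a|\ge1$ and $\gamma>0$. Write $m_\gamma=\mathbb E|Z_1|^\gamma$, the smallest $\gamma$-moment a controller can attain, and fix $c>m_\gamma$. Call an unrestricted controller *admissible* if $\mathbb E|X_t|^\gamma\le c$ for all $t\le n$. Willie's error against the best admissible controller is
$$\mathcal E_n=\sup_{\text{admissible}}\ \min_{\text{tests}}\ (\alpha+\beta).$$
Let $\varphi_t$ be the density of $X_t$ at zero under $P$. For $|a|>1$ it equals $\sqrt{(a^2-1)/(2\pi(a^{2t}-1))}$.

**Theorem 3.** If $|a|>1$, then as $n\to\infty$,
$$\mathcal E_n\sim\big((\gamma+1)(c-m_\gamma)\big)^{1/(\gamma+1)}\,(2\varphi_n)^{\gamma/(\gamma+1)}.$$
If $|a|=1$, then $\mathcal E_n\to0$ for every $\gamma>0$, and for $\gamma=2$,
$$\mathcal E_n\sim 8(c-1)\,\frac{\ln n}{n}.$$

For $|a|>1$, the guarantee in [1, Thm. 1] is asymptotic to $2c^{1/(\gamma+1)}(2\varphi_n)^{\gamma/(\gamma+1)}$. Theorem 3 proves that its exponent is optimal and replaces its constant by the best one. The case $|a|=1$ is not covered there.

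## IV. Proofs

We write $\delta=b-a$. We will twice use the elementary inequality
$$\arctan(s+y)-\arctan s\ \ge\ \frac{\min(y,1)}{3+2s^2},\qquad s\in\mathbb R,\ y\ge0.\tag{6}$$

### A. Proof of Lemma 2

*Part 1.* Suppose the distance is at most $1-3\zeta$ for some $\zeta>0$. For a large constant $C$ and all large $n$, the event
$$n/C\le\|X^-\|^2\le Cn,\qquad |\langle Y,X^-\rangle|\le C\sqrt n,\qquad \big|\|Y\|^2-n\big|\le C\sqrt n$$
has $P$-probability at least $1-\zeta$. It therefore has probability at least $2\zeta$ under $P_{b_n,\sigma_n}$, where $Y=\delta X^-+\sigma_nZ$.

By Lemma 1 and Chebyshev's inequality, the event contains an outcome on which also $\langle Z,X^-\rangle=O(\sqrt n)$ and $\|Z\|^2=n+O(\sqrt n)$. On this outcome, the components of $Y$ and $Z$ orthogonal to $X^-$ both have squared norm $n+O(\sqrt n)$. The first is $\sigma_n$ times the second, so $\sigma_n^2=1+O(n^{-1/2})$. Taking inner products with $X^-$ then gives $\delta=O(n^{-1/2})$.

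*Parts 2 and 3.* Under $P$ we have $Y=Z$ and $\|X^-\|^2/n\to1/(1-a^2)$. The log-likelihood ratio is therefore
$$\begin{aligned}\ell_n&=-\frac n2\ln\sigma_n^2-\frac{\|Y-\delta X^-\|^2}{2\sigma_n^2}+\frac{\|Y\|^2}{2}\\&=\frac1{\sqrt n}\sum_t\Big(hZ_tX_{t-1}+\frac v2(Z_t^2-1)\Big)-\frac{d^2}2+o_p(1).\end{aligned}$$
The summands here, and those of the statistics $T$, are stationary, ergodic, square-integrable martingale differences. Their normalized sums are thus jointly asymptotically normal, with the covariance of a single term [17].

The displayed summand has variance $d^2$. Hence $\mathrm{TV}=\mathbb E_P(1-e^{\ell_n})^+\to2\Phi(d/2)-1$.

Its covariances with $Z_t^2-1$, $Z_tZ_{t-j}$ and $\psi(Z_t)$ are $v$, $ha^{j-1}$ and $0$. For the last one, differentiating (4) gives $\mathbb E[\psi(Z_t)Z_t]=\kappa'(0)=0$ and $\mathbb E[\psi(Z_t)(Z_t^2-1)]=\kappa''(0)=0$. Le Cam's third lemma [10, Example 6.7] states that if $(T,\ell_n)$ is jointly asymptotically normal and $\ell_n\Rightarrow\mathcal N(-d^2/2,d^2)$, then the limit of $T$ under the alternative is shifted by its limiting covariance with $\ell_n$. This proves part 3. ∎

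### B. Proof of Theorem 1

Claims 1 and 2 construct the two controllers. Claims 3–6 give the converse.

**Claim 1.** Fix $h\neq0$ and let $b=a+h/\sqrt n$. For all large $n$ and all $k\ge0$, some $k$-bit controller has $\mathrm{TV}(Q,P_{b,1})\le C\rho(n,k)$, where $C$ depends only on $a$ and $h$. If $k\le n$, it samples at times selected independently by $W$, at most $k$ times on average, and each sample is a single threshold comparison.

*Proof.* Let $\lambda=2^{k/n}-1$, so that $4^{k/n}-1=\lambda(\lambda+2)$. If $\lambda<8|\delta|$, then $\rho$ is bounded below by a positive constant and the zero controller suffices. Otherwise let $\theta=|\delta|/\lambda\le1/8$, and define $L>0$ by $2\theta(1+L)^2=1$. Then $L\ge(8\theta)^{-1/2}$.

*The controller.* Let
$$G(x)=\frac{x}{2(1+|x|)},\qquad w(u)=(G^{-1})'(u)=2\big(1+|G^{-1}(u)|\big)^2.$$
Let $W=(W_1,\dots,W_n)$ be i.i.d. uniform on $[0,1)$, and form the grids
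$$\Gamma_t=\{(i+W_t)/\lambda:\ i\in\mathbb Z\}\cap[-G(L),G(L)].$$
Given $X_{t-1}=x$, the sensor sends the number of points of $\Gamma_t$ that are at most $G(x)$. From this the actuator computes and applies
$$U_t=\delta\hat x,\qquad \hat x=\frac1\lambda\sum_{u\in\Gamma_t}w(u)\big(\mathbf 1\{u\le G(x)\}-\mathbf 1\{u\le0\}\big).$$
Since $\mathbb E|\Gamma_t|\le\lambda$, Jensen's inequality gives $H(M\mid W)\le n\log_2(1+\lambda)=k$. If $k\le n$, then $\lambda\le k/n\le1$ and $|\Gamma_t|\le1$. No sample is needed when $\Gamma_t$ is empty.

*The quantization error.* Let $x_L$ be $x$ clipped to $[-L,L]$. Then $\mathbb E\hat x=\int_0^{G(x_L)}w=x_L$.

In any interval, the number of lattice points divided by $\lambda$ differs from the length by at most $1/\lambda$. The superlevel sets of $w$ between $0$ and $G(x_L)$ are intervals. Integrating over the levels gives
$$|\hat x-x_L|\le2(1+|x_L|)^2/\lambda.$$
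Also $\mathbb E|\hat x-x_L|\le2|x|$, because $\hat x$ never has the opposite sign to $x$. For $\lambda\ge1$ we square the first bound, and for $\lambda<1$ we multiply the two. It follows that $N=\delta(\hat x-x_L)$ satisfies
$$\mathbb EN=0,\qquad |N|\le1,\qquad \mathbb EN^2\le\frac{16\,\delta^2(1+|x|)^4}{\lambda(\lambda+2)}.$$

*The divergence.* The output is a Markov chain, since $W_t$ is independent of the past. With $N'$ an independent copy of $N$, the divergence of its transition law from $\mathcal N(bx,1)$ is
$$\begin{aligned}\tfrac12\delta^2(x-x_L)^2+D(Z_1+N\,\|\,Z_1)&\overset{(a)}\le\tfrac12\delta^2(x-x_L)^2+\mathbb Ee^{NN'}-1\\&\overset{(b)}\le\tfrac12\delta^2(8\theta)^4|x|^{10}+(\mathbb EN^2)^2 .\end{aligned}$$
Here (a) holds because $\mathbb Ee^{NN'}-1$ is the $\chi^2$ divergence of the Gaussian mixture. Step (b) uses $(x-x_L)^2\le|x|^{10}/L^8$, and $e^y\le1+y+y^2$ for $|y|\le1$.

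We have $|X_t|\le(|a|+|\delta|)|X_{t-1}|+1+|Z_t|$, so the tenth moments of the $X_t$ are uniformly bounded for large $n$. Moreover $\theta(\lambda+2)=|\delta|+2\theta\le1$, so $\theta^2\le|\delta|/(\lambda(\lambda+2))$. Since $n\delta^2=h^2$, the chain rule gives
$$D(Q\|P_{b,1})\le \frac{C'}{n\lambda^2(\lambda+2)^2}.$$
Pinsker's inequality completes the proof. ∎

**Claim 2.** Let $b=a+h/\sqrt n$ and $\sigma=\max\{\frac{1+b}{1+a},\frac{1-b}{1-a}\}$. Then $\sqrt n(\sigma^2-1)\to v^*(h)$, and some $0$-bit controller has $\mathrm{TV}(Q,P_{b,\sigma})=O(n^{-1/2})$.

*Proof.* The limit is immediate from (5). The ratio $|1-be^{i\omega}|^2/|1-ae^{i\omega}|^2$ is monotone in $\cos\omega$, so its maximum is $\sigma^2$. Hence
$$\sigma^2\,\frac{|1-ae^{i\omega}|^2}{|1-be^{i\omega}|^2}-1\ \ge0 .$$
Let $U$ be a centered stationary Gaussian process with this spectral density, generated from $W$ alone. Then $Y=Z+U$ is independent of $X_0$. It has the law of $(\tilde X_t-a\tilde X_{t-1})_{t\le n}$, where $\tilde X$ is the stationary AR(1) process with parameters $b,\sigma$.

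Let $K_x$ be the law of $Y$ under $P_{b,\sigma}$ given $X_0=x$. It is the law of
$$\delta x\,(b^{t-1})_{t\le n}+\sigma(I+\delta B)Z,$$
where $B_{ts}=b^{t-1-s}\mathbf 1\{s<t\}$ has operator norm at most $1/(1-|b|)$. For large $n$ the covariance is at least $I/2$, so $\mathrm{TV}(K_x,K_{x'})\le C|\delta||x-x'|$.

Given $X_0=x$, the law of $Y$ is $K_x$ under $P_{b,\sigma}$, and is the mixture $\mathbb EK_{\tilde X_0}$ under $Q$. Convexity of total variation now gives the bound $O(|\delta|)$. ∎

For the converse, let $p(m\mid w)$ be the conditional law of $M$ given $W=w$. Put $\iota=-\ln p(M\mid W)$, so that $\iota\ge0$ and $\mathbb E\iota\le k\ln2$.

**Claim 3.** If $F\in\mathbb R^n$ is a function of $(W,M)$ for a $k$-bit controller, then $|\langle F,Z\rangle|\le\|F\|\cdot O_p(\sqrt{k+1})$.

*Proof.* Fix $W=w$ and $r>0$. For each fixed $m$, the Gaussian tail bound gives
$$\Pr\Big\{|\langle F(w,m),Z\rangle|>\|F(w,m)\|\sqrt{2r-2\ln p(m\mid w)}\Big\}\le2p(m\mid w)e^{-r}.$$
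Summing over $m$ shows that $|\langle F,Z\rangle|\le\|F\|\sqrt{2r+2\iota}$ with probability at least $1-2e^{-r}$. Now apply Markov's inequality to $\iota$. ∎

In Claims 4–6 we assume, possibly along a subsequence, that
$$\mathrm{TV}(Q,P_{b_n,\sigma_n})\to0,\qquad (h_n,v_n)\to(h,v)\in\mathbb R^2.\tag{7}$$
In the controlled system, the statistics $T(Y)$ then have the shifted limits of Lemma 2, while the statistics $T(Z)$ have the centered ones. The next claim says that actions of non-vanishing size carry negligible energy.

**Claim 4.** Under (7), $\|U\|^2=O_p(\sqrt n)$. Moreover, for every $\theta>0$,
$$\sum_tU_t^2\,\mathbf 1\{|U_t|>\theta\}=o_p(\sqrt n).$$

*Proof.* Both $T_0(Y)$ and $T_0(Z)$ are tight, so $\|U\|^2+2\langle U,Z\rangle=O_p(\sqrt n)$. Since $U$ is predictable,
$$\mathbb E\exp\big(-\tfrac12\langle U,Z\rangle-\tfrac18\|U\|^2\big)=1.\tag{8}$$
Thus $2\langle U,Z\rangle\ge-\|U\|^2/2-4r$ with probability at least $1-e^{-r}$. This proves the first assertion.

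By (4), $\psi(Y_t)-\psi(Z_t)-\kappa(U_t)$ has conditional mean zero. Its conditional variance is at most $(\sqrt e+1)^2U_t^2$. Lemma 1 therefore gives
$$T_\psi(Y)=T_\psi(Z)+\Delta_n+o_p(1),\qquad \Delta_n=\frac1{\sqrt n}\sum_t\kappa(U_t)\ge0.$$
By Lemma 2, $T_\psi(Y)$ and $T_\psi(Z)$ have the same limit law. Consequently
$$\mathbb E\big[\arctan(T_\psi(Z)+\Delta_n)-\arctan T_\psi(Z)\big]\to0 .$$
By (6) and the tightness of $T_\psi(Z)$, we get $\Delta_n=o_p(1)$. Finally, $\kappa(u)/u^2$ is bounded away from zero on $|u|>\theta$. ∎

Claims 3 and 4 bound the correlation of the control with past noise by $O_p(\sqrt n)$ when $k_n=O(\sqrt n)$. Causality improves this to $o_p(\sqrt n)$.

**Claim 5.** Assume (7) and $k_n=O(\sqrt n)$. For every fixed $j\ge1$,
$$\sum_{s=1}^{n-j}U_{s+j}Z_s=o_p(\sqrt n).$$

*Proof.* Fix $\theta>0$ and put $U'_t=U_t\mathbf 1\{|U_t|\le\theta\}$. By Claim 4, $\|U-U'\|=o_p(n^{1/4})$. By Claim 3, replacing $U$ by $U'$ changes the sum by $o_p(\sqrt n)$.

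Let $\mathcal G_s=\sigma(W,M_1,\dots,M_s)\subseteq\mathcal F_{s-1}$. Given $\mathcal G_s$, guess the block $(M_{s+1},\dots,M_{s+j})$ by a most likely value. Let $A_s$ be the event that the guess is wrong, and let $p_s=\Pr\{A_s\mid\mathcal G_s\}$. Let $H_s$ be the entropy, in nats, of the conditional law of the block given $\mathcal G_s$.

Each message occurs in at most $j$ blocks, so the chain rule gives
$$\sum_s\mathbb EH_s\le jk_n.\tag{9}$$
The largest conditional probability of a block is $1-p_s$, so $H_s\ge-\ln(1-p_s)\ge p_s$. Also $H_s\ge p_s\ln(1/p_s)$, since $\mathbf 1_{A_s}$ is a function of the block given $\mathcal G_s$.

The variable $Z_s$ is independent of $\mathcal G_s$. When $p_s>0$, splitting at $|Z_s|=r=\sqrt{2\ln(1/p_s)}$ gives
$$\mathbb E\big[|Z_s|\mathbf 1_{A_s}\mid\mathcal G_s\big]\le rp_s+e^{-r^2/2}\le p_s\Big(\frac32+\ln\frac1{p_s}\Big)\le3H_s.\tag{10}$$
The final bound is trivial when $p_s=0$.

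Let $\tilde U_s$ be the value that $U'_{s+j}$ would take if the block were equal to the guess. It is $\mathcal G_s$-measurable, is bounded by $\theta$, and equals $U'_{s+j}$ outside $A_s$. By (9) and (10),
$$\mathbb E\Big|\sum_s(U'_{s+j}-\tilde U_s)Z_s\Big|\le6\theta jk_n .$$
Furthermore, by Claim 4, (9) and $p_s\le H_s$,
$$\sum_s\tilde U_s^2\le\|U\|^2+\theta^2\sum_s\mathbf 1_{A_s}=O_p(\sqrt n).$$
Since $\tilde U_s$ is $\mathcal F_{s-1}$-measurable, Lemma 1 gives $\sum_s\tilde U_sZ_s=O_p(n^{1/4})$.

The sum in the claim is therefore $o_p(\sqrt n)$ plus a term of mean absolute value at most $6\theta jk_n$. As $k_n=O(\sqrt n)$ and $\theta$ is arbitrary, the claim follows. ∎

**Claim 6.** Assume (7) and $k_n=O(\sqrt n)$. Then $v\ge v^*(h)$.

*Proof.* Fix an integer $J\ge2$ and a sign $s\in\{-1,1\}$. Extend $y\in\mathbb R^n$ by zeros, and consider the nonnegative quadratic form
$$\begin{aligned}q(y)&=\frac1J\sum_{t\in\mathbb Z}\Big(\sum_{i=0}^{J-1}s^iy_{t-i}\Big)^2\\&=n+\sqrt n\Big(T_0(y)+2\sum_{j=1}^{J-1}\big(1-\tfrac jJ\big)s^jT_j(y)\Big).\end{aligned}$$
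The cross terms in $q(Z+U)$ are of two kinds. The sums $\sum_tZ_tU_{t-j}$ with $j\ge0$ are $O_p(n^{1/4})$, by Claim 4 and Lemma 1. The sums $\sum_tU_tZ_{t-j}$ with $j\ge1$ are $o_p(\sqrt n)$, by Claim 5. Hence
$$q(Y)=q(Z)+q(U)+o_p(\sqrt n)\ \ge\ q(Z)+o_p(\sqrt n).$$
So the limit law of $(q(Y)-n)/\sqrt n$ stochastically dominates that of $(q(Z)-n)/\sqrt n$. By Lemma 2 the two limits are translates of each other, and therefore
$$v+2h\sum_{j=1}^{J-1}\big(1-\tfrac jJ\big)s^ja^{j-1}\ge0 .$$
Letting $J\to\infty$ gives $v+2hs/(1-sa)\ge0$. The two choices of $s$ give $v\ge v^*(h)$. ∎

*Proof (Theorem 1).* Suppose $h$ is achieved by any sequence of controllers, possibly unrestricted. By the triangle inequality, $\limsup\mathrm{TV}(P_{b_n,\sigma_n},P)\le\varepsilon$. By Lemma 2, $h$ is finite, $v_n$ is bounded, and every limit point $v$ of $v_n$ satisfies
$$h^2+\tfrac12(1-a^2)v^2\le h_\varepsilon^2.\tag{11}$$
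In particular $|h|\le h_\varepsilon$. The value $h=0$ is achieved by doing nothing.

*Part 1.* Let $0<|h|\le h_\varepsilon$, and apply Claim 1 with budget $k'=\min(k_n,n)/2$. Then $\rho(n,k')\to0$. By Chebyshev's inequality, the number of samples exceeds $2k'$ with probability at most $1/k'$. Switching the controller off before it exceeds $k_n$ samples therefore changes $Q$ by $o(1)$. Thus $\mathrm{TV}(Q,P_{b,1})\to0$, and Lemma 2 with $v=0$ gives $\limsup\mathrm{TV}(Q,P)\le\varepsilon$.

*Part 2.* Pass to a subsequence on which $k_n=O(\sqrt n)$ and $v_n\to v$. Claim 6 gives $v\ge v^*(h)\ge0$, so (11) holds with $v^*(h)$ in place of $v$. This reads
$$h^2\,\frac{3-a}{1+a}\le h_\varepsilon^2\quad(h\ge0),\qquad h^2\,\frac{3+a}{1-a}\le h_\varepsilon^2\quad(h\le0),$$
which is (2). If $\sigma_n=1$, then $v=0$, and this forces $h=0$.

Conversely, Claim 2 and Lemma 2 show that every $h$ in (2) is achievable with zero bits. ∎

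### C. Proof of Theorem 2

Here $\delta=h/\sqrt n$. Let $V=U-\delta X^-$ be the deviation from the ideal control, and put $\Lambda=\min\{1,\|V\|^2/\sqrt n\}$. We bound $\Lambda$ from above by the total variation error, and from below by the information used.

**Claim 7.** If $\mathrm{TV}(Q,P_{b,1})\le\eta$ with $\eta>0$, then $\Pr\{\Lambda\ge x\}\le200\sqrt{\eta/x}$ for all $x>0$.

*Proof.* We may assume $\eta\le x\le1$. Let
$$S_t=\frac1{\sqrt n}\sum_{i\le t}\big((X_i-bX_{i-1})^2-1\big),\qquad R_t=\frac1{\sqrt n}\sum_{i=t}^n(\xi_i^2-1),$$
where the $\xi_i$ are fresh independent standard normal variables. In the controlled system $X_i-bX_{i-1}=Z_i+V_i$. Under $P_{b,1}$, the sum $S_n$ has the law of $R_1$. Therefore
$$\begin{aligned}\pi\eta&\ge\mathbb E\arctan S_n-\mathbb E\arctan R_1\\&=\sum_t\mathbb E\big[\arctan(S_t+R_{t+1})-\arctan(S_{t-1}+R_t)\big].\end{aligned}\tag{12}$$

Condition on $\mathcal F_{t-1}$. The noncentral variable $(Z_t+V_t)^2$ has the law of $\xi_t^2$ plus an independent $\chi^2_{2J}$ variable, where $J$ is Poisson with mean $V_t^2/2$. Hence $S_t+R_{t+1}$ has the law of $S_{t-1}+R_t+\Xi$, with $\Xi\ge0$ independent of $R_t$.

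With $u=V_t^2/\sqrt n$, we have $\mathbb E\Xi=u$ and $\mathbb E\Xi^2=u^2+4u/\sqrt n$. For $u>0$, the Cauchy–Schwarz inequality gives
$$\mathbb E\min(\Xi,1)\ge\mathbb E\frac{\Xi}{1+\Xi}\ge\frac{u^2}{\mathbb E[\Xi(1+\Xi)]}\ge\frac{u}{5+u}\ge\frac{\min(u,1)}6.$$
By (6), Jensen's inequality and $\mathbb ER_t^2\le2$, the conditional mean of the $t$-th term of (12) is at least $\min(u,1)/\big(6(7+2S_{t-1}^2)\big)$. Summing, with $S^*=\max_t|S_t|$, we obtain
$$\mathbb E\frac{\Lambda}{7+2(S^*)^2}\le6\pi\eta .$$

Kolmogorov's inequality under $P_{b,1}$ gives $Q(S^*>L)\le2/L^2+\eta$. So for $L\ge1$,
$$\Pr\{\Lambda\ge x\}\le54\pi L^2\eta/x+2/L^2+\eta.$$
Take $L^2=\sqrt{x/\eta}$. ∎

**Claim 8.** For every $k$-bit controller there is a random variable $\xi\ge0$ with $\mathbb E\xi\le1/n$ such that
$$\ln\|V\|^2\ge\ln h^2-1-2\iota/n-2\xi.$$

*Proof.* Fix $W=w$ and a message sequence $m$. They determine an action vector $u$. Let $X^{(m)}$ be the vector $X^-$ obtained by applying $u$ in open loop. It is Gaussian, and its density is at most $(2\pi)^{-n/2}$ because $\operatorname{Var}X_0\ge1$.

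A ball of radius $r\sqrt n$ in $\mathbb R^n$ has volume at most $(2\pi er^2)^{n/2}$. Hence
$$\Pr\{\|u-\delta X^{(m)}\|\le|h|r\}\le(er^2)^{n/2}.$$
Choose $r^2=p(m\mid w)^{2/n}e^{-1-2s}$ and sum over $m$. On the event $M=m$ we have $X^-=X^{(m)}$, so
$$\Pr\{\ln\|V\|^2\le\ln h^2-1-2\iota/n-2s\}\le e^{-ns}.$$
Let $\xi$ be the smallest nonnegative number for which the asserted inequality holds. Then $\Pr\{\xi>s\}\le e^{-ns}$. ∎

*Proof (Theorem 2).* The upper bound is Claim 1.

*A lower bound for all rates.* Suppose a $k$-bit controller has error at most $\eta>0$. Integrating Claim 7 over $x=\eta e^r$, $r\ge0$, gives $\mathbb E\ln\Lambda\le\ln\eta+400$. For $n\ge h^4$, Claim 8 gives
$$\mathbb E\ln\Lambda\ge\ln(h^2/\sqrt n)-(k/n)\ln4-3.$$
Therefore
$$\eta\ge e^{-403}\,h^2\,4^{-k/n}/\sqrt n.\tag{13}$$

*Low rates.* Suppose the lower bound of the theorem fails. Then along some sequence $n\to\infty$ there are $k_n$-bit controllers with error $o(\rho(n,k_n))$. By (13), $k_n/n\to0$.

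Let $K=k_n+\sqrt n$. Then $\rho(n,k_n)\le2\sqrt n/K$ and $n/K\to\infty$. Claim 7 gives $\|V\|^2=o_p(n/K)$. Also $\|\delta X^-\|=O_p(1)$, since this holds under $P_{b,1}$ and the error tends to zero. Thus $\|U\|^2=o_p(n/K)$. By Claim 3,
$$\sqrt n\,|T_1(Y)-T_1(Z)|\le\|U\|\,O_p(\sqrt K)+\|U\|^2=o_p(\sqrt n).$$
But by Lemma 2, the limits of $T_1(Y)$ and $T_1(Z)$ differ by the shift $h\ne0$. This is a contradiction.

*Controllers without randomness.* If $W$ is constant, then $V_t$ is a function of past outputs. Hence
$$\ell=\ln\frac{dQ}{dP_{b,1}}=\langle V,Z\rangle+\tfrac12\|V\|^2.$$
If the error tends to zero, then $e^{-\ell}\to1$ in $L^1(Q)$, so $\mathbb Ee^{-\ell/2}\to1$. Identity (8), applied to $V$, says that $\mathbb E[e^{-\ell/2}e^{\|V\|^2/8}]=1$. Subtracting shows that $\|V\|=o_p(1)$. By Claim 8, this is impossible along any subsequence on which $k_n/n$ is bounded. ∎

### D. Proof of Theorem 3

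**Claim 9.** Let $|a|\ge1$. For any sequence of admissible controllers, let $\mu=P\wedge Q$ have total mass $|\mu|$. Then $|\mu|\to0$, and
$$\frac{|\mu|^{\gamma+1}}{(\gamma+1)(2\varphi_n)^\gamma}\le\max_{1\le t\le n}\int|X_t|^\gamma\,d\mu\le c-m_\gamma+o(1).$$

*Proof.* The $X_n$-marginal of $\mu$ has density at most $\varphi_n$. Among such measures of mass $|\mu|$, the $\gamma$-moment is smallest for the constant density $\varphi_n$ on a centered interval. This gives the first inequality. Since $\mu\le Q$ and $\varphi_n\to0$, it also gives $|\mu|\to0$.

For every $u$, the variable $|Z_t+u|$ stochastically dominates $|Z_t|$. So for each $K>0$,
$$\int|X_t|^\gamma\,d(Q-\mu)\ge\mathbb E\min(|Z_1|^\gamma,K)-K|\mu|.$$
Subtract this from $\mathbb E|X_t|^\gamma\le c$. Letting $n\to\infty$ and then $K\to\infty$ gives the second inequality. ∎

Below, to *reset* means to apply $U_t=-aX_{t-1}$, which gives $X_t=Z_t$.

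*Proof (Theorem 3, $|a|>1$).* Claim 9 gives the upper bound. For the lower bound, fix $0<c'<c-m_\gamma$ and define $K$ by
$$\frac{2\varphi_nK^{\gamma+1}}{\gamma+1}=c'.$$
Then $K$ has order $|a|^{n/(\gamma+1)}$, so $K\varphi_n\to0$ and
$$P(|X_n|\le K)\sim2\varphi_nK=\big((\gamma+1)c'\big)^{1/(\gamma+1)}(2\varphi_n)^{\gamma/(\gamma+1)}.\tag{14}$$
We construct an admissible controller whose law dominates $P$ on almost all of this event.

*The controller.* Put $\tau=\lfloor\sqrt n\rfloor$ and $r_t=K|a|^{t-n}+t^{1/4}$. Since $X_0=0$, expanding the squares shows that the likelihood ratio of $P$ to the stable law $P_{1/a,1}$, over the first $\tau$ steps, is
$$L_\tau=\exp\Big(-\frac{1-a^{-2}}2\Big(\sum_{t\le\tau}Y_t^2-X_\tau^2\Big)\Big).$$
On the event $A=\{\sum_{t\le\tau}Y_t^2-X_\tau^2\ge\tau/4\}$, it is at most $p=e^{-(1-a^{-2})\tau/8}$.

With probability $p$, Alice imposes the gain $1/a$ for $\tau$ steps. If $A$ then holds, she becomes *idle* with probability $L_\tau/p$. While idle she applies $U_t=0$, and she remains idle as long as $|X_{t-1}|\le r_{t-1}$. In all other circumstances she resets at every step.

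For $t>\tau$, the law of $(X_1,\dots,X_t)$ on the event that she is idle at step $t$ is exactly $P$ restricted to
$$A_t=A\cap\{|X_s|\le r_s\text{ for }\tau\le s<t\}.$$
In particular $|P\wedge Q|\ge P(A_n)$.

*Admissibility.* For $t\le\tau$ the moment is at most $m_\gamma+O(p)$. For $t>\tau$, resets contribute at most $m_\gamma$. For any fixed $\zeta>0$ and all large $n$, the idle event contributes at most
$$\begin{aligned}\varphi_{t-1}\int_{-r_{t-1}}^{r_{t-1}}\mathbb E|ax+Z_1|^\gamma\,dx&\le\frac{2\varphi_{t-1}}{(\gamma+1)|a|}\,\mathbb E\big(|a|r_{t-1}+|Z_1|\big)^{\gamma+1}\\&\le(1+\zeta)^2c'|a|^{\gamma(t-n)}+O\big(t^{(\gamma+1)/4}|a|^{-t}\big).\end{aligned}$$
The last step uses $\varphi_{t-1}/|a|\sim\varphi_n|a|^{n-t}$, uniformly in $t>\tau$, and $(x+y)^{\gamma+1}\le(1+\zeta)x^{\gamma+1}+C_\zeta y^{\gamma+1}$. For small $\zeta$ and large $n$, the controller is therefore admissible.

*The overlap.* Under $P$, condition on $X_n=x$ with $|x|\le K$. Then $X_t$ is Gaussian with mean $xa^{n-t}(a^{2t}-1)/(a^{2n}-1)$, whose modulus is at most $K|a|^{t-n}$. Its variance is at most $\operatorname{Var}(X_t-a^{t-n}X_n)\le1/(a^2-1)$. So the probability that $|X_t|>r_t$ for some $t\ge\tau$ is at most
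$$\sum_{t\ge\tau}2e^{-(a^2-1)\sqrt t/2}=o(1).$$

The conditioning fixes one unit-variance linear functional of the standard normal vector $Y$, at a value that is $o(1)$. Hence $Y$ can be coupled with a standard normal vector within Euclidean distance $O_p(1)$. It follows that $\sum_{t\le\tau}Y_t^2\ge\tau/2$ with probability $1-o(1)$.

Since $r_\tau^2=O(\sqrt\tau)$, we conclude that $P(A_n\mid X_n=x)\to1$ uniformly in $|x|\le K$. Now use (14) and let $c'\uparrow c-m_\gamma$. ∎

*Proof (Theorem 3, $|a|=1$).* Claim 9 gives $\mathcal E_n\to0$. Let $\gamma=2$, so that $m_\gamma=1$. Replacing $X_t$ by $(-1)^tX_t$ if necessary, we may take $a=1$. For $0<\theta<1$, summation by parts gives
$$\ell_\theta:=\ln\frac{dP_{1-\theta,1}}{dP}=\frac\theta2\big(\|Y\|^2-X_n^2\big)-\frac{\theta^2}2\|X^-\|^2.$$
Fix $0<\zeta<1$.

*Upper bound.* Take $\theta=4\ln n/n$, and let
$$B=\Big\{\|X^-\|^2\le\frac{(1-\zeta)n^2}{8\ln n}\Big\}.$$
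On the part of $B$ where $\|Y\|^2\ge(1-\zeta/4)n$ and $X_n^2\le\zeta n/4$, we have $\ell_\theta\ge\ln n$. That part therefore has $P$-probability at most $1/n$.

The condition on $\|Y\|^2$ fails with exponentially small $P$-probability. The condition on $X_n^2$ fails with $Q$-probability at most $4c/(\zeta n)$. Hence $\mu(B)=O(1/n)$, and Claim 9 gives
$$\big(|\mu|-O(1/n)\big)\frac{(1-\zeta)n^2}{8\ln n}\le\int\|X^-\|^2\,d\mu\le n\big(c-1+o(1)\big).$$

*Lower bound.* Take $\theta=4(1-\zeta)\ln n/n$ and $p=(c-1)\theta(2-\theta)$. With probability $p$, Alice imposes the gain $1-\theta$ throughout. Otherwise she always resets. Then
$$\mathbb EX_t^2\le1+\frac{p}{\theta(2-\theta)}=c.$$

Under $P_{1-\theta,1}$, the covariance matrix of $X^-$ has trace at most $n/(\theta(2-\theta))$ and operator norm at most $\theta^{-2}$. Thus $\operatorname{Var}\|X^-\|^2\le2n\theta^{-3}=o(n^2/\theta^2)$, and so $\|X^-\|^2\le(1+o_p(1))\,n/(2\theta)$. Under the same law, Lemma 1 gives
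$$\ell_\theta=-\theta\langle X^-,Z\rangle+\frac{\theta^2}2\|X^-\|^2\le\big(1-\zeta+o_p(1)\big)\ln n.$$
Since $\ln(1/p)\sim\ln n$, we have $pe^{\ell_\theta}\le1$ with probability tending to one. As $Q\ge pP_{1-\theta,1}$,
$$|P\wedge Q|\ge p\,P_{1-\theta,1}\big(pe^{\ell_\theta}\le1\big)\sim8(1-\zeta)(c-1)\frac{\ln n}n .$$
Letting $\zeta\downarrow0$ in both bounds completes the proof. ∎
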